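# A nearly quadratic lower bound for subgradient and Hessian methods on convex feasible sets with a nonconvex constraint function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear function to accuracy $\varepsilon$ over a convex subset of $\mathbb R^n$. The set is described by a Lipschitz continuous, possibly nonconvex constraint, whose value, one subgradient and Hessian can be evaluated. We assume a known strictly feasible point, an error bound and a fixed condition number of at least 16. For large $n$ and small $\varepsilon$, and up to logarithmic factors, $\min(\varepsilon^{-2},n^2)$ evaluations are necessary and sufficient for randomized methods, and $\min(n\varepsilon^{-2},n^2)$ are necessary for deterministic ones. With a convex constraint function, $\min(\varepsilon^{-2},n)$ suffice. In the hard examples a constraint qualification holds and every stationary point is a global minimizer.

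## 1 Introduction

We study the optimization problem
$$\min\ c^Tx\qquad\text{s.t.}\quad F(x)\le 0, \tag{1}$$
where the feasible set $K:=\{F\le0\}$ is convex, while the Lipschitz continuous function $F:\mathbb R^n\to\mathbb R$ need be neither convex nor differentiable.

The question comes from the feasible second order bundle algorithm of Fendl and Schichl [5]. At each trial point, that algorithm evaluates the constraint, one subgradient and a substitute for the Hessian. Their convergence theorem states that, under boundedness, multiplier and step size assumptions, all accumulation points are stationary. It gives no rate. In their Section 3.1 they discuss the function
$$F(x)=\max\big(\min(x_1^2+x_2^2,\ -x_1+x_2^2),\ x_1-2\big).$$
It describes a convex set, but the minimum makes the search direction vanish at a nonoptimal boundary point. This does not happen for a convex function with the same feasible set. Their remedy is to keep the iterates strictly feasible.

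One may hope that a strictly feasible start and a constraint qualification make the description irrelevant. Some improved algorithm would then be as fast on (1) as cutting plane methods are for convex $F$. We show that no such algorithm exists. First we review what is known.

**Convex constraint functions.** For convex $F$ with a fixed condition number, the subgradient method and the method of centers of gravity solve (1) deterministically with $O(\min(\varepsilon^{-2},n\log(1/\varepsilon)))$ evaluations. This is optimal up to logarithms (Nemirovski and Yudin [12]).

**Convex sets with nonconvex descriptions.** Lasserre [9, 10] showed for smooth, nondegenerate descriptions that the KKT conditions and the logarithmic barrier method only require convexity of the set. Dutta and Lalitha [4] extended the optimality conditions to regular Lipschitz functions. These results are qualitative.

**Methods without derivatives.** The sign of $F$ is a membership test for $K$. Lee, Sidford and Vempala [11] solve (1) with about $n^2$ such tests, and Vempala [15] proved a nearly matching lower bound. Related lower bounds are known for function values [3, 7, 17] and for single bits of subgradients [1]. None of these oracles returns a whole subgradient.

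**General nonconvex functions.** Kornowski and Shamir [8] and Jordan et al. [6] prove lower bounds for approximate stationarity of Lipschitz functions. Their problems have no underlying convex set.

For (1) with exact derivatives, we know of no earlier lower bound beyond the one inherited from convex $F$. For the class in Definition 2.1 with a fixed condition number $L\ge16$, large $n$ and small $\varepsilon$, we prove the last two rows of the following table (Theorem 4.7). Powers of $\log(n/\varepsilon)$ are omitted.

| Constraint function | Methods | Evaluations |
|---|---|---|
| convex | deterministic | $\min(\varepsilon^{-2},n)$ suffice [12] |
| nonconvex | randomized | $\min(\varepsilon^{-2},n^2)$ are necessary and suffice |
| nonconvex | deterministic | $\min(n\varepsilon^{-2},n^2)$ are necessary |

The bound $\varepsilon^{-2}$ in the second row is attained by a method that stores no old subgradients. Hence, for $\varepsilon\ge1/n$, neither a bundle nor Hessians improve the worst case by more than logarithms.

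Apart from a ball constraint, our hard functions are maxima of minima of affine functions, in the pattern of the example above. They coincide with a convex function near the boundary of $K$, so they have no spurious stationary points.

The main step is to describe a half-space by a function whose exact derivatives at a point carry only $O(\log n)$ bits. Several ingredients come from earlier work. Approximation by pyramids is standard for differential inclusions [2]. Replacing a dense vector by signed coordinate vectors goes back to Maurey [13]. Flattening a function near the queries of a deterministic method is used in [6]. Random maxima of linear functions are analyzed through posterior means in [17]; we prove the simpler discrete version that we need. The upper bound builds on Renegar's radial subgradient method [14].

Section 2 fixes the problem class and the oracle. Section 3 constructs the examples. Section 4 proves the lower and upper bounds.

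We write $|x|$ for the Euclidean norm, $B$ for the closed unit ball, $e_n$ for the last unit vector, and $s_+:=\max(s,0)$. The Clarke subdifferential is $\partial F$. As in [5], the set $\partial^2F(x)$ consists of the Hessian if it exists, and of all symmetric matrices otherwise.

## 2 Optimization theory

### 2.1 Problems and methods

**Definition 2.1.** For $L\ge1$, the class $\mathcal N(n,L)$ consists of the problems (1) with $|c|=1$ and the following properties.

- (N1) $K$ is convex and $K\subseteq B$.
- (N2) $F$ is $L$-Lipschitz on $\mathbb R^n$ and $F(0)\le-1$.
- (N3) $F(x)\ge\phi(x)-1$ for $x\notin K$, where $\phi(x):=\inf\{\lambda>0:x\in\lambda K\}$.

By (N1) and (N2) we have $L^{-1}B\subseteq K\subseteq B$. Thus $\phi$ is convex and $L$-Lipschitz, with $|x|\le\phi(x)\le L|x|$. Moreover, $F$ vanishes on the boundary of $K$. For convex $F$ the error bound (N3) is automatic, since for $x\notin K$
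$$0=F\big(x/\phi(x)\big)\le F(x)/\phi(x)-\big(1-1/\phi(x)\big). \tag{2}$$

Following [5], a feasible $x$ is *stationary* if $0\in c+\lambda\partial F(x)$ and $\lambda F(x)=0$ for some $\lambda\ge0$. The *constraint qualification* requires a direction with negative Clarke directional derivative at each zero of $F$.

**Definition 2.2.** An *oracle* for $F$ maps $x$ to $F(x)$, an element of $\partial F(x)$ and an element of $\partial^2F(x)$. It returns the gradient wherever $F$ is differentiable.

A *deterministic method with $N$ calls* knows $n,L,c,\varepsilon$. It calls the oracle at no more than $N$ adaptively chosen points, feasible or not, and returns a point $\hat x$. A *randomized method* is a measurable random choice of a deterministic one.

The point $\hat x$ is an *$\varepsilon$-solution* if $\hat x\in K$ and $c^T\hat x\le\min_Kc^Tx+\varepsilon$. Let $\mathrm{Det}(n,L,\varepsilon)$ be the least $N$ for which a deterministic method returns an $\varepsilon$-solution for every problem in $\mathcal N(n,L)$ and every oracle. Define $\mathrm{Ran}(n,L,\varepsilon)$ likewise for randomized methods with success probability at least $1/2$.

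### 2.2 Piecewise affine functions

A function is *piecewise affine* if it is built from finitely many affine functions by maxima and minima. We need a consistent way to select a subgradient at its kinks.

Fix $x$ and put $x(\vartheta):=x+(\vartheta,\vartheta^2,\dots,\vartheta^n)$. Along this curve, two distinct affine functions differ by a nonzero polynomial in $\vartheta$. Comparing their values for small $\vartheta>0$ therefore defines a total order $\prec_x$ on the affine functions.

**Proposition 2.3.** For piecewise affine $\Phi$, there is a unique affine function $P_x\Phi$ that agrees with $\Phi$ near $x(\vartheta)$ for all small $\vartheta>0$. It satisfies $(P_x\Phi)(x)=\Phi(x)$. Its gradient lies in $\partial\Phi(x)$ and equals $\nabla\Phi(x)$ if the latter exists. Moreover, $P_x\max(\Phi,\Psi)$ is the $\prec_x$-larger of $P_x\Phi$ and $P_x\Psi$.

*Proof.* For small $\vartheta>0$, the distinct affine functions occurring in $\Phi$ have distinct values at $x(\vartheta)$, ordered by $\prec_x$. Hence all maxima and minima select the same functions near each of these points. This gives $P_x\Phi$ and the rule for maxima. Letting $\vartheta\downarrow0$ gives the value and the subgradient. Finally, $\Phi(x+y)-\Phi(x)$ is positively homogeneous for small $y$. So if $\Phi$ is differentiable at $x$, it is affine near $x$. ∎

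### 2.3 Two known results

**Proposition 2.4** (special case of [16, Theorem 4.6.1]). There are absolute constants $c_0\in(0,1)$ and $d_0$ with the following property. If $d\ge d_0$ and $m\le c_0d$, then with probability at least $0.95$ all $m$ singular values of an $m\times d$ matrix of independent uniform signs are at least $\sqrt d/2$.

We take $d_0\ge\max(10^4,1/c_0)$. The next result is used only for the upper bound.

**Proposition 2.5** ([11, Theorem 1], for linear objectives). Let $K$ be convex with $L^{-1}B\subseteq K\subseteq B$, and let $|c|=1$. A randomized algorithm with $O(n^2\log^{O(1)}(nL/\varepsilon'))$ membership tests finds, with constant probability, a point $x$ with $\operatorname{dist}(x,K)\le\varepsilon'$ and $c^Tx\le\min_{y\in K}c^Ty+2\varepsilon'$.

## 3 Derivation of the examples

We first define a random feasible set and a general way of describing it. We then specialize the description for randomized and for deterministic methods.

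### 3.1 Theoretical basics

Fix $\eta\in(0,1]$ and integers $d,m$ with $d_0\le d\le n-1$ and $1\le m\le c_0d$. We use one of the two slopes
$$\delta=\frac{\eta}{3\sqrt d}\quad\text{(Section 3.2)},\qquad \delta=\frac{\eta}{12}\quad\text{(Section 3.3)},$$
and put $\beta:=\delta/(12\sqrt m)$. Write $u:=(x_1,\dots,x_d)$ and $z:=x_n$. The objective is $z$, that is, $c=e_n$.

For $i=1,\dots,m$, let $v_i$ be uniform on $\{-1,1\}^d$ and let $b_i$ be uniform on $[\frac12,\frac12+\beta]$, all independent. Put $\omega_i:=(v_i,b_i)$ and $\omega:=(\omega_1,\dots,\omega_m)$. Define
$$\ell_i(u):=\frac{\delta}{\sqrt d}\,v_i^Tu-b_i,\qquad t_i(x):=\ell_i(u)-z,\qquad h:=\max_i\ell_i,\qquad t:=\max_it_i .$$
The function $h$ is $\delta$-Lipschitz, and $|t_i(x)|<4$ for $|x|\le2$. The feasible set and its convex description are
$$K:=\{x\in B:t(x)\le0\},\qquad \hat F(x):=\max\big(16(|x|-1),\,4t(x)\big).$$

We will replace $t$ by approximations that become finer as $|t|$ decreases. Put
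$$T:=md+\lceil\log_2(1/\beta)\rceil,\qquad\mu:=\frac\eta{2T},\qquad a_j:=2^{j-T},\qquad\alpha_j:=\frac{\mu a_j}4\qquad(0\le j\le T).$$
Since $1/\beta\le36d/\eta$, we have $T\le(d/\eta)^3$. We also note that
$$\text{an interval of length }10a_j\text{ contains at most }161\,T/\eta\text{ multiples of }\alpha_j/2. \tag{3}$$
Let $g_0(s):=s$ and
$$g_j(s):=s+\mu\big(j|s|-a_1-\dots-a_j\big)\qquad(1\le j\le T).$$
Each $g_j$ is increasing. It is the maximum of two affine functions with slopes $1\pm\mu j\in[1-\frac\eta2,1+\frac\eta2]$.

**Lemma 3.1 (Layers).** Let $s_0=s$ and $s_1,\dots,s_T\le s$ be real numbers, and put $G:=\max_{0\le j\le T}g_j(s_j)$.

(a) We have $s\le G\le s+\frac\eta2|s|$, and $G=s$ if $|s|\le a_1$.

(b) Suppose also that $|s|\le4$ and $s_j\ge s-\alpha_j$ for all $j$. Then $g_j(s_j)<G$ whenever $|s|>4a_j$.

*Proof.* (a) We have $g_j(s_j)\le g_j(s)\le s+\mu T|s|$. If $|s|\le a_1$, then $g_j(s)\le s$.

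(b) Since $a_T=1$, the inequality $|s|>4a_j$ forces $j<T$. It then reads $|s|>2a_{j+1}$. Hence
$$g_{j+1}(s_{j+1})\ge g_{j+1}(s)-\tfrac32\alpha_{j+1}=g_j(s)+\mu\big(|s|-\tfrac{11}8a_{j+1}\big)>g_j(s)\ge g_j(s_j).\qquad∎$$

**Proposition 3.2.** Let $h_1,\dots,h_T:\mathbb R^d\to\mathbb R$ be piecewise affine and $\eta/3$-Lipschitz, with $h_j\le h$. Put
$$F_0(x):=\max\Big(t(x),\ \max_{1\le j\le T}g_j\big(h_j(u)-z\big)\Big),\qquad F(x):=\max\big(16(|x|-1),\,4F_0(x)\big). \tag{4}$$

(a) $F_0$ is piecewise affine, and all its gradients lie within distance $\eta$ of $-e_n$.

(b) We have $\hat F\le F\le\hat F+\frac\eta2|\hat F|$ and $\{F\le0\}=K$. The problem belongs to $\mathcal N(n,16)$.

(c) $F=\hat F$ near the boundary of $K$. The constraint qualification holds, and the stationary points are exactly the global minimizers.

(d) $F$ has an oracle, called the *standard oracle*, whose output is a fixed function of $(x,P_xF_0)$ for $|x|\le2$, and of $x$ alone for $|x|>2$.

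*Proof.* (a) A gradient of $F_0$ has the form $(\nabla\ell_i,0,-1)$ or $(1\pm\mu j)(\nabla h_j,0,-1)$. Its distance from $-e_n$ is at most $\frac32\cdot\frac\eta3+\frac\eta2=\eta$. In particular, $F_0$ is 2-Lipschitz.

(b) Lemma 3.1(a) gives $t\le F_0\le t+\frac\eta2|t|$. This yields the bounds on $F$, and shows that $F$ and $\hat F$ have the same sign. The function $F$ is 16-Lipschitz, and $t(0)\le-\frac12$ gives $F(0)\le-1$. Property (N3) follows from $F\ge\hat F$ and (2).

(c) Let $x$ be a boundary point of $K$. If $t(x)=0$, then $F_0=t$ near $x$ by Lemma 3.1(a). If $t(x)<0$, then $|x|=1$, and both $F$ and $\hat F$ equal the ball term $16(|x|-1)$ near $x$. Since $c\ne0$, every stationary point is a zero of $F$, hence a boundary point. The remaining claims therefore reduce to those for the convex function $\hat F$, which satisfies $\hat F(0)<0$.

(d) If $4F_0(x)>16(|x|-1)$, return the value and gradient of $4P_xF_0$ and the zero matrix. This is admissible by Proposition 2.3.

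Otherwise $x\neq0$, and we return the value, gradient and Hessian of the ball term. This is admissible at a tie too: since $4F_0$ is 8-Lipschitz, the ball term strictly dominates at $(1+s)x$ for $s>0$, and $F$ is not differentiable at $x$.

For $|x|>2$ the second case applies, because $4F_0(x)<8|x|<16(|x|-1)$. ∎

Both constructions will reduce oracle calls to discrete queries of the following kind.

**Definition 3.3.** Put $A:=650\,dT^2/\eta$. A *labelling* assigns to each $x$ with $|x|\le2$ a totally ordered set of at most $A$ labels, with largest element $\infty$, and a measurable map $\Lambda_x$ into this set such that
$$\Lambda_x(\omega_i)=\infty\iff|t_i(x)|\le4a_0 .$$
A *label query* at $x$ returns $\max_i\Lambda_x(\omega_i)$ and the least index attaining it. The answer is *critical* if this maximum is $\infty$.

### 3.2 Presentation of the example for randomized methods

Here $F$ must be fixed before the method runs. We approximate each $\ell_i$ by functions that have only $2d$ different gradients.

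**Proposition 3.4.** Let $\delta=\eta/(3\sqrt d)$. There are a labelling and, for every $\omega$, functions $h_j$ as in Proposition 3.2, such that a noncritical answer at $x$ determines $P_xF_0$.

*Proof.* Put $M:=\eta/3$ and $\rho_j:=\alpha_j/(2M)$. Let $\Gamma_j:=\rho_j\mathbb Z^d\cap[-2-\rho_j,2+\rho_j]^d$, and let $\lfloor\cdot\rfloor_j$ denote rounding down to a multiple of $\alpha_j/2$. Define
$$\ell_{ij}(u):=\max_{w\in\Gamma_j}\big(\lfloor\ell_i(w)\rfloor_j-M\|u-w\|_\infty\big),\qquad h_j:=\max_i\ell_{ij}.$$
These functions are piecewise affine and $M$-Lipschitz.

The gradient of $\ell_i$ has 1-norm $\delta\sqrt d=M$, so $|\ell_i(u)-\ell_i(w)|\le M\|u-w\|_\infty$. It follows that $\ell_{ij}\le\ell_i$ everywhere, and hence $h_j\le h$. For $|u|\le2$, choose $w\in\Gamma_j$ with $\|u-w\|_\infty\le\rho_j/2$. Then
$$\ell_{ij}(u)\ge\ell_i(u)-\alpha_j/2-M\rho_j=\ell_i(u)-\alpha_j. \tag{5}$$

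Since the $g_j$ are increasing, we have $F_0=\max_iF_i$ with
$$F_i(x):=\max\Big(t_i(x),\ \max_{1\le j\le T}g_j\big(\ell_{ij}(u)-z\big)\Big).$$
The function $F_i$ depends only on $\omega_i$. For $|x|\le2$ and $|t_i(x)|>4a_0$, define $\Lambda_x(\omega_i):=P_xF_i$. Order these labels by $\prec_x$. By Proposition 2.3, the label in a noncritical answer is $P_xF_0$.

It remains to count the labels for fixed $x$. The function $P_xF_i$ comes from a term of $F_i$ that attains the maximum at $x$. By (5) and Lemma 3.1(b), its index $j$ satisfies $|t_i(x)|\le4a_j$. In particular $j\ge1$.

All coordinates of $Mw$, for $w\in\Gamma_j$, are multiples of $\alpha_j/2$. Therefore $P_xF_i$ has the form
$$(1\pm\mu j)\big(\pm Mu_l-z+k\alpha_j/2\big)-\mu(a_1+\dots+a_j),\qquad 1\le l\le d,\quad k\in\mathbb Z.$$
At $x$, the second bracket equals $\ell_{ij}(u)-z$, which lies in $[-5a_j,5a_j]$. Given $x$, $j$, $l$ and the two signs, (3) leaves at most $161\,T/\eta$ values of $k$. Including $\infty$, there are at most $1+4dT\cdot161\,T/\eta\le A$ labels. ∎

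### 3.3 Presentation of the example for deterministic methods

Against a deterministic method, we can choose the $h_j$ to be constant near its trial points. This permits a much larger slope $\delta$.

**Proposition 3.5.** Let $\delta=\eta/12$. There is a labelling such that every deterministic method with $N$ calls yields a deterministic procedure with at most $N$ label queries and the following property. If no answer for $\omega$ is critical, then there are $h_j$ as in Proposition 3.2 for which the method, run with the standard oracle, returns the same point as the procedure.

*Proof.* *The labels.* Let
$$Z:=\bigcup_{j=1}^T\Big(\tfrac{\alpha_j}2\mathbb Z\cap[-5a_j,5a_j]\Big).$$
By (3), $|Z|+1\le A$. For $|t_i(x)|>4a_0$, let $\Lambda_x(\omega_i)$ be the largest element of $Z$ strictly below $t_i(x)$.

A noncritical answer thus reveals the largest element $\underline t$ of $Z$ strictly below $t(x)$. Put
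$$J:=\{1\le j\le T:\ -5a_j\le\underline t\le4a_j\}.$$
If $j\ge1$ and $|t(x)|\le4a_j$, then $\underline t\in[t(x)-\alpha_j/2,\,t(x))$, so $j\in J$. In particular $T\in J$. Conversely, for $j\in J$ the successor of $\underline t$ in $Z$ is at most $\underline t+\alpha_j/2$. Hence
$$h(u)-\alpha_j<z+\underline t<h(u)\qquad(j\in J). \tag{6}$$

*The procedure.* It runs the method and maintains finite sets $D_1,\dots,D_T\subset\mathbb R^d\times\mathbb R$, initially empty. For all $(w,y),(w',y')\in D_j$ they will satisfy
$$|y-y'|\le\delta|w-w'|,\qquad h(w)-\alpha_j<y<h(w). \tag{7}$$
Calls with $|x|>2$ need no label query. For $|x|\le2$ the procedure makes a label query at $x$. If the answer is critical, it stops and returns $0$. Otherwise, for each $j\in J$, it forms the interval
$$\Big[\max_{(w,y)\in D_j}\big(y-\delta|u-w|\big),\ \min_{(w,y)\in D_j}\big(y+\delta|u-w|\big)\Big],$$
read as $\mathbb R$ if $D_j$ is empty. It takes the point $y_j$ of this interval nearest to $z+\underline t$ and adds $(u,y_j)$ to $D_j$.

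The interval is nonempty by the first part of (7), and that part is preserved. Since $h$ is $\delta$-Lipschitz, the left endpoint is below $h(u)$ and the right endpoint is above $h(u)-\alpha_j$. Together with (6), this preserves the second part of (7).

The procedure then answers the call as the standard oracle would if
$$F_0(x')=\max_{j\in J}g_j(y_j-x_n')\qquad\text{for all }x'\text{ near }x. \tag{8}$$
All of these steps use only the answers to label queries.

*The function.* Suppose that no answer was critical. Choose a polyhedral norm on $\mathbb R^d$ with $|u|\le\|u\|\le2|u|$. Choose $r_0>0$ such that distinct stored points satisfy $\|w-w'\|\ge4r_0$. With the final sets $D_j$, put
$$p_j(u):=\max_{(w,y)\in D_j}\big(y-2\delta(\|u-w\|-r_0)_+\big),\qquad h_j:=\min\big(h,\max(h-\alpha_j,p_j)\big).$$
If $D_j$ is empty, put $h_j:=h-\alpha_j$. Then $h_j$ is piecewise affine and Lipschitz with constant $4\delta=\eta/3$, and $h-\alpha_j\le h_j\le h$.

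Let $(w,y),(w',y')\in D_j$ with $w'\ne w$, and let $\|u-w\|\le r_0$. By (7),
$$y'-2\delta(\|u-w'\|-r_0)_+\le y+\delta\|w-w'\|-2\delta(\|w-w'\|-2r_0)\le y.$$
So $p_j=y$ near $w$. The strict inequalities in (7) then give $h_j=y$ near $w$.

At a trial point $x$ with $|x|\le2$, every index $j\notin J$, including $j=0$, satisfies $|t(x)|>4a_j$. By Lemma 3.1(b) and continuity, the corresponding terms of $F_0$ are inactive near $x$. Thus (8) holds for the function (4), and all simulated oracle outputs were correct. ∎

## 4 Complexity

We first show that few label queries cannot locate a solution. We then give a randomized method that nearly attains the resulting bound.

### 4.1 Lower bounds

**Lemma 4.1 (Product sets).** Partition the range of $\omega$ into at most $e^H$ measurable sets of the form $R_1\times\dots\times R_m$. Let the random vector $\hat u\in\mathbb R^d$ be constant on each of them, with $|\hat u|\le1$. Then $S:=\hat u^T(v_1+\dots+v_m)$ satisfies $\mathbb E S^2\le3m+8H$.

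*Proof.* For fixed $|y|\le1$ and real $\lambda$ we have $\mathbb Ee^{\lambda y^Tv_i}\le e^{\lambda^2/2}$. Substituting $\lambda=\zeta/\sqrt2$ and averaging over a standard normal $\zeta$ gives $\mathbb Ee^{(y^Tv_i)^2/4}\le\sqrt2$.

Let $R=R_1\times\dots\times R_m$ be the part containing $\omega$. Given $R$, the $\omega_i$ are independent, and $\omega_i$ is conditioned on $R_i$. Jensen's inequality gives
$$\mathbb E\big[(y^Tv_i)^2\mid R\big]\le q_i:=4\ln\frac{\sqrt2}{\mathbb P(R_i)}\qquad\text{for all }|y|\le1 .$$
Put $\bar v_i:=\mathbb E[v_i\mid R]$. Then $|\bar v_i|^2\le q_i$ and $\operatorname{Var}(\hat u^Tv_i\mid R)\le q_i$. The entropy of $R$ is at most $H$, so
$$\mathbb E\sum_iq_i=2m\ln2+4\,\mathbb E\ln\frac1{\mathbb P(R)}\le2m\ln2+4H .$$
For $i\ne k$, conditional independence gives $\mathbb E\,\bar v_i^T\bar v_k=\mathbb E\,v_i^Tv_k=0$. Splitting $S$ into its conditional mean and the remainder, we obtain
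$$\mathbb ES^2\le\mathbb E\Big|\sum_i\bar v_i\Big|^2+\mathbb E\sum_i\operatorname{Var}(\hat u^Tv_i\mid R)\le2\,\mathbb E\sum_iq_i\le3m+8H.\qquad∎$$

**Lemma 4.2 (Label queries).** Fix a labelling and a deterministic procedure that returns a point $\hat x$ after at most $N$ adaptive label queries, where
$$N\le\frac{md}{10^5\ln(d/\eta)} . \tag{9}$$
With probability greater than $1/2$, no answer is critical and $\hat x$ is not a $\beta$-solution.

*Proof.* A query has at most $mA\le650(d/\eta)^8\le(d/\eta)^9$ answers. Put $H:=md/10^4$. By (9), the decision tree of the procedure has at most $e^H$ leaves and at most $e^H$ inner nodes.

*Critical answers.* Each inner node carries a fixed point $x$. Since $b_i$ is uniform on an interval of length $\beta$,
$$\mathbb P\big(|t_i(x)|\le4a_0\big)\le8a_0/\beta\le8\cdot2^{-md}.$$
So a critical answer occurs with probability at most $8m\,e^H2^{-md}<1/4$.

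*Solutions.* The answer $(\lambda,i)$ at $x$ is the event that $\Lambda_x(\omega_i)=\lambda$, that $\Lambda_x(\omega_k)<\lambda$ for $k<i$, and that $\Lambda_x(\omega_k)\le\lambda$ for $k>i$. This is a product set. Hence the leaves form a partition into product sets. We may assume $|\hat x|\le1$, since other outputs are infeasible. Then Lemma 4.1 applies to the vector $\hat u$ of the first $d$ coordinates of $\hat x$.

Suppose that the matrix with rows $v_i^T$ satisfies the conclusion of Proposition 2.4. The least norm solution $u^*$ of
$$v_i^Tu^*=-\frac{\sqrt d}{4\sqrt m}\qquad(i=1,\dots,m)$$
then has $|u^*|\le\frac12$, and $\ell_i(u^*)=-3\beta-b_i$. So $(u^*,0,-\frac12-3\beta)\in K$.

A $\beta$-solution therefore has $\hat x_n\le-\frac12-2\beta$. Its feasibility gives
$$\frac\delta{\sqrt d}\,v_i^T\hat u\le\hat x_n+b_i\le-\beta\qquad\text{for all }i.$$
Summing over $i$ gives $S\le-\sqrt{md}/12$. By Markov's inequality and $d\ge10^4$, the probability of a $\beta$-solution is at most
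$$0.05+\frac{144\,(3m+8H)}{md}\le0.05+0.0432+0.1152<\frac14.\qquad∎$$

**Theorem 4.3.** Let $\eta\in(0,1]$, $d_0\le d\le n-1$ and $1\le m\le c_0d$, and let $N$ satisfy (9).

(a) For every randomized method with $N$ calls there is a problem as in Proposition 3.2 on which, with the standard oracle, it finds an $\frac{\eta}{36\sqrt{md}}$-solution with probability less than $1/2$.

(b) For every deterministic method with $N$ calls there is such a problem on which it does not find an $\frac{\eta}{144\sqrt m}$-solution.

*Proof.* The two accuracies are the values of $\beta$ for the two choices of $\delta$.

(a) Use the random problem of Proposition 3.4 and fix the random choices of the method. Until a critical answer occurs, each call can be simulated by at most one label query. By Lemma 4.2, the method succeeds with probability less than $1/2$ over $\omega$. Averaging over its random choices yields an $\omega$ for which its success probability is less than $1/2$.

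(b) Apply Lemma 4.2 to the procedure of Proposition 3.5. For some $\omega$ no answer is critical and the output is not a $\beta$-solution. Proposition 3.5 supplies the problem. ∎

### 4.2 A nearly matching upper bound

A gradient of $F$ near the boundary need not be close to a normal of $K$. We show that its mean over a thin layer is close to a positive combination of normals. This requires neither semismoothness nor regularity of $F$.

Let the problem belong to $\mathcal N(n,L)$, with optimal value $f^*\in[-1,-1/L]$. For $\varepsilon\in(0,1]$ put
$$X:=\{x:c^Tx=-1,\ |x|\le L\},\qquad\sigma:=\frac{\varepsilon}{16L^2\sqrt n},\qquad\theta:=\frac{\varepsilon\sigma}{112L^3},\qquad I:=\Big\lceil\frac{64L^4}{\varepsilon^2}\Big\rceil .$$
For $x\in X$, the point $x/\phi(x)$ is feasible with value $-1/\phi(x)$. Thus $\phi\ge\phi^*:=1/|f^*|\ge1$ on $X$. Equality holds at the point $x^*\in X$ obtained by dividing a minimizer by $|f^*|$.

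The ray through $\xi\neq0$ leaves $K$ at distance $r(\xi):=|\xi|/\phi(\xi)\in[1/L,1]$. Bisection on the sign of $F$ finds a number $\tilde r(\xi)\in[(1-\theta^2)r(\xi),\,r(\xi)]$ with $\lceil\log_2(L/\theta^2)\rceil$ calls.

**Algorithm 4.4.**

0. *Initialization.* Set $x^1:=-c$.
1. *Iteration.* For $k=1,\dots,I$:
   - Draw a standard normal $\zeta\in\mathbb R^n$ and an independent uniform $\tau\in[1,1+\theta]$. Set $\xi:=x^k+\sigma\zeta$.
   - Compute $\tilde r(\xi)$. Let $\hat g_k$ be the subgradient returned at $\tau\tilde r(\xi)\,\xi/|\xi|$.
   - Let $x^{k+1}$ be the projection of $x^k-\hat g_k/\sqrt I$ onto $X$.
2. *Output.* With $\bar x:=(x^1+\dots+x^I)/I$, return $\hat x:=\tilde r(\bar x)\,\bar x/|\bar x|$.

**Lemma 4.5 (Mean subgradient).** Conditionally on $x^k$, we have $\mathbb E\hat g_k=\mathbb E[\kappa(\xi)\nabla\phi(\xi)]+e$, where $1\le\kappa(\xi)\le L$ and $|e|\le7L^2\theta/\sigma$.

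*Proof.* Consider first the exact point $y:=\tau\xi/\phi(\xi)$. Its direction has a density on the sphere. Given the direction, its length is uniform on an interval. So $y$ has a density, and $F$ is almost surely differentiable there. The same holds for the point used by the algorithm.

Given $\xi$, the laws of these two points have total variation distance at most $\theta+\theta^2\le2\theta$. Hence
$$|\mathbb E\hat g_k-\mathbb E\nabla F(y)|\le4L\theta .$$

Put $\psi(\tau):=F(\tau\xi/\phi(\xi))$ and $\Phi_\tau(\xi):=\phi(\xi)\psi(\tau)/\tau$. The function $\Phi_\tau$ is positively homogeneous and Lipschitz in $\xi$. The chain rule gives, almost surely,
$$\nabla F(y)=\psi'(\tau)\nabla\phi(\xi)-\frac{\psi(\tau)}\tau\nabla\phi(\xi)+\nabla\Phi_\tau(\xi).$$
We treat the three terms in turn.

Since $\psi(1)=0$, the mean of $\psi'(\tau)$ over $\tau$ is $\kappa(\xi):=\psi(1+\theta)/\theta$. This lies in $[1,L]$ by (N2) and (N3).

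We have $|\psi(\tau)|\le L\theta|\xi|/\phi(\xi)\le L\theta$. So the second term has norm at most $L^2\theta$.

For the third term, Gaussian integration by parts and $|\Phi_\tau(\xi)|\le L\theta|\xi|$ give
$$|\mathbb E\nabla\Phi_\tau(\xi)|=\frac{|\mathbb E[\Phi_\tau(\xi)\zeta]|}\sigma\le\frac{(\mathbb E\,\Phi_\tau(\xi)^2)^{1/2}}{\sigma}\le\frac{L\theta\sqrt{L^2+n\sigma^2}}\sigma\le\frac{2L^2\theta}\sigma .$$
Adding the three errors proves the claim. ∎

**Proposition 4.6.** For every problem in $\mathcal N(n,L)$, Algorithm 4.4 returns an $\varepsilon$-solution with probability at least $1/2$. It uses $O(L^4\varepsilon^{-2}\log(2nL/\varepsilon))$ calls.

*Proof.* Convexity and Lipschitz continuity of $\phi$ give
$$\nabla\phi(\xi)^T(x^k-x^*)\ge\phi(x^k)-\phi^*-2L|\xi-x^k|.$$
We have $\phi(x^k)\ge\phi^*$ and $|x^k-x^*|\le2L$. Lemma 4.5 therefore yields
$$\mathbb E\big[\hat g_k^T(x^k-x^*)\mid x^k\big]\ge\phi(x^k)-\phi^*-2L^2\sigma\sqrt n-\frac{14L^3\theta}\sigma=\phi(x^k)-\phi^*-\frac\varepsilon4 .$$
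On the other hand, $|x^1-x^*|\le L$ and
$$|x^{k+1}-x^*|^2\le|x^k-x^*|^2-\frac2{\sqrt I}\,\hat g_k^T(x^k-x^*)+\frac{L^2}I .$$
Summing gives $\sum_k\hat g_k^T(x^k-x^*)\le L^2\sqrt I$. By convexity,
$$\mathbb E\phi(\bar x)-\phi^*\le L^2/\sqrt I+\varepsilon/4\le3\varepsilon/8.$$

The output is feasible, and
$$0\le c^T\hat x-f^*\le\frac1{\phi^*}-\frac{1-\theta^2}{\phi(\bar x)}\le\phi(\bar x)-\phi^*+\theta^2 .$$
So the mean error is at most $\varepsilon/2$, and Markov's inequality gives the success probability. The algorithm performs $I+1$ bisections and $I$ further calls. ∎

**Theorem 4.7.** There are absolute constants $\gamma,n_0,\varepsilon_0>0$ such that the following holds for $L\ge16$, $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$. With $q:=\min(n,1/\varepsilon)$,
$$\gamma\,\frac{q^2}{\ln q}\ \le\ \mathrm{Ran}(n,L,\varepsilon)\ \le\ \min(L^4\varepsilon^{-2},n^2)\,\log^{O(1)}\frac{nL}\varepsilon$$
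and
$$\mathrm{Det}(n,L,\varepsilon)\ \ge\ \gamma\,\frac{n\min(\varepsilon^{-2},n)}{\ln n}.$$

*Proof.* Take $\eta=1$ in Theorem 4.3. For the randomized bound, choose
$$d=\min\big(n-1,\lfloor1/(36\varepsilon)\rfloor\big),\qquad m=\lfloor c_0d\rfloor.$$
For the deterministic bound, choose
$$d=n-1,\qquad m=\big\lfloor\min\big(c_0d,(144\varepsilon)^{-2}\big)\big\rfloor.$$
These choices are admissible for large $n_0$ and small $\varepsilon_0$. In both cases the accuracy in Theorem 4.3 is at least $\varepsilon$, which proves the lower bounds.

The first upper bound is Proposition 4.6. For the second, apply Proposition 2.5 with $\varepsilon'=\varepsilon/(4L)$ and divide its output by $1+L\varepsilon'$. On success, the result is feasible and its error is at most $(2+L)\varepsilon'\le\varepsilon$. Repeat this a constant number of times and keep the best feasible point. ∎

**Remark 4.8.** Start the algorithm of [5] at the strictly feasible point $0$, and count every point evaluated in its line search as a call. Theorem 4.3(b) then applies for every bundle size and all deterministic rules for its matrices and step sizes. On our examples, a feasible point within distance $\varepsilon$ of a stationary point is an $\varepsilon$-solution. The lower bounds therefore also limit how fast any variant can approach the stationary points in the convergence theorem of [5].

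The loss is caused by the description alone. Given $\hat F$ and its standard oracle, minimize $z$ over $B$ and the half-spaces found so far. Each infeasible minimizer reveals a new half-space, so $m+1$ calls give an exact solution. For $d=n-1$ and fixed $\eta$, the nonconvex description requires $\Omega(mn/\log n)$ calls at the accuracies of Theorem 4.3. Yet its values differ from those of $\hat F$ by a relative error of at most $\eta/2$.

## 5 Conclusion

In the example of Fendl and Schichl, a nonconvex description of a convex set causes trouble at a single boundary point, and strict feasibility avoids that point. In general the cost of the description persists despite strict feasibility, a constraint qualification and exact Hessians. At accuracy of order $1/n$ and fixed condition number, it raises the number of evaluations from about $n$ to about $n^2$.

For randomized methods we determined the complexity on $\mathcal N(n,L)$, for fixed $L\ge16$, up to logarithmic factors. For deterministic methods we proved only a lower bound. Our examples have exponentially many affine pieces and agree with the convex description only in an exponentially thin layer. We leave open whether descriptions with polynomially many pieces can cause the same loss.

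## References

1. A. Basu, P. Kerger, M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.
2. B. Dacorogna, P. Marcellini. *Implicit Partial Differential Equations*. Birkhäuser, 1999.
3. Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
4. J. Dutta, C. S. Lalitha. Optimality conditions in convex optimization revisited. *Optim. Lett.* 7, 2013.
5. H. Fendl, H. Schichl. A feasible second order bundle algorithm for nonsmooth, nonconvex optimization problems with inequality constraints: I. Derivation and convergence. arXiv:1506.07937, 2015.
6. M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
7. P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. Preprint, 2026.
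8. G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.* 23, 2022.
9. J. B. Lasserre. On representations of the feasible set in convex optimization. *Optim. Lett.* 4, 2010.
10. J. B. Lasserre. On convex optimization without convex representation. *Optim. Lett.* 5, 2011.
11. Y. T. Lee, A. Sidford, S. S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.
12. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
13. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
14. J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM J. Optim.* 26, 2016.
15. S. S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
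16. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
17. H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. Preprint, 2026.
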